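# A Sharp Limit to the Accuracy of the Weighted Likelihood Bootstrap for a High Dimensional Normal Mean

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The weighted likelihood bootstrap and its descendants replace posterior simulation by maximization of a randomly weighted and penalized log-likelihood. We determine how accurate such a method can be made for a $d$-dimensional normal mean, allowing one weight per observation vector and any randomization that is independent of the sample mean. In units of the standard error, let the prior be standard normal apart from a perturbation of its log-density with Hessian bounded by $\delta\le\frac12$. If $\delta^4d$ is large, there is such a prior for which every method either has Wasserstein error of order at least $\delta^2\sqrt d$, or moves its draw by that much when the sample mean moves by one standard error. A concave penalty always incurs the error, and importance resampling from fewer than $\exp(c\delta^4d)$ draws cannot remove it. An explicit concave penalty attains the rate $\delta^2\sqrt d$. For fixed $\delta$, the error persists until the objective function has lost all but a fraction of order $1/d$ of its curvature, and this order is also sharp. The obstruction disappears if the likelihood is shared between two copies of the parameter: for every log-concave prior there then exists a random concave penalty giving exact posterior draws.

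*Keywords*: GAUSS EQUATION; IMPORTANCE RESAMPLING; PERTURB-AND-MAP; RANDOMIZED MAXIMUM LIKELIHOOD; RANDOM WEIGHTS

## 1. INTRODUCTION

Newton and Raftery (1994) proposed to attach random weights to the terms of a log-likelihood and to treat the maximizer as a posterior draw. Their weighted likelihood bootstrap (WLB) is correct to first order in regular models of fixed dimension. They dealt with the remaining error by sampling–importance resampling (SIR), and left open whether a general recipe could tailor the randomization to the model and the prior.

Later versions add pseudo-observations, or a randomly weighted or shifted log-prior (Fong *et al.*, 2019; Newton *et al.*, 2021; Nie and Ročková, 2023). The same idea underlies randomized maximum likelihood (Kitanidis, 1995; Oliver *et al.*, 1996) and perturb-and-MAP (Papandreou and Yuille, 2011). These methods are most attractive when there are many parameters, which is where Gilks, in the discussion of Newton and Raftery (1994), expected the importance weights to fail. An analysis of any one randomization leaves open whether a better one would succeed.

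This paper considers all randomizations at once, in a model that any general recipe must handle: a multivariate normal mean with a nearly normal, log-concave prior. The randomization is required only to be independent of the sample mean. We show that in high dimensions there are priors for which no choice is both accurate and stable. This is so even though a stable and exact choice exists for every product of univariate log-concave priors.

Section 2 defines the methods and states the results. Exact constructions are given in Section 3, and the upper bounds are proved in Section 4. The lower bound is proved in Section 5 and applied to concave penalties and SIR in Section 6. Section 7 discusses related work and limitations.

## 2. THE METHODS AND THEIR ACCURACY

Throughout, $c$ and $C$ are positive absolute constants whose values may change. For a matrix, $\|M\|$, $\|M\|_F$ and $\|M\|_1$ are the operator, Frobenius and trace norms. For a random vector, $\|X\|_2=(E|X|^2)^{1/2}$.

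### 2.1. *Recipes*

Let $x_1,\ldots,x_n$ be independent $N_d(\theta,nI)$ vectors, so that their mean $y$ is $N_d(\theta,I)$, and let $\theta$ have prior $\pi$. Given weights $w_i\ge0$ with mean $\bar w>0$ and a penalty $\psi:R^d\to[-\infty,\infty)$, the draw $\tilde\theta$ maximizes

$$-\frac1{2n}\sum_{i=1}^n w_i|x_i-t|^2+\psi(t).\tag{1}$$

A *recipe* is a joint distribution for the weights and the penalty. It may depend in any way on $\pi$, $n$, $d$ and the residuals $x_i-y$, but not otherwise on the data. Pseudo-observations, and noise added to the data or to the prior mean, can be absorbed into $\psi$.

Apart from an additive constant and the factor $\bar w$, expression (1) is

$$\langle y,t\rangle-G(t),\qquad G(t)=\tfrac12|t|^2-\langle r,t\rangle-\psi(t)/\bar w,\tag{2}$$

where $r$ is the weighted mean of the residuals. The residuals are independent of $(\theta,y)$, so $G$ is a random function independent of $y$. Conversely, every such function arises from a recipe with unit weights. We assume only measurability, and that the maximum is attained for almost every $y$. The supremum $\phi(y)$ is then finite and convex, and $\tilde\theta=T(y)$ with $T=\nabla\phi$ almost everywhere.

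We say that a recipe *retains curvature* $\lambda>0$ if $G(t)-\lambda|t|^2/2$ is convex. In that case

$$\lambda|T(z)-T(y)|^2\le\langle T(z)-T(y),z-y\rangle,\tag{3}$$

so $T$ is $1/\lambda$-Lipschitz. The value $\lambda=1$ corresponds to a concave penalty, and we then call the recipe *concave*.

The *error* $\Delta$ of a recipe is the Wasserstein distance $W_2$ between the joint laws of $(y,\tilde\theta)$ and $(y,\theta)$. It is at most the root mean square, over $y$, of the $W_2$-distance between the conditional law of $\tilde\theta$ and the posterior. Our upper bounds are proved for that larger quantity.

The *instability* of a recipe is

$$\chi=\|T(y+h)-T(y)\|_2,\qquad h\sim N_d(0,I/d),$$

with $h$ independent of everything else. It measures how far the draw moves when $G$ is held fixed and $y$ is shifted by about one standard error in a random direction. A concave recipe has $\chi\le1$.

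### 2.2. *Results*

For $0<\delta\le\frac12$, let $\mathcal P_\delta$ consist of the priors with density

$$\pi(t)\propto\exp\{-\tfrac12|t|^2-U(t)\},\qquad U\in C^2,\quad\nabla U(0)=0,\quad\|\nabla^2U\|\le\delta.$$

Two independent posterior draws are at a distance of order $\sqrt d$, and ignoring $U$ altogether causes an error of order at most $\delta\sqrt d$. The main result is that the next order in $\delta$ is the limit for any stable recipe.

*Theorem 1.* If $\delta^4d\ge C$, there is a prior in $\mathcal P_\delta$ for which every recipe, with any sample size $n$, satisfies

$$\Delta+\chi\ge c\,\delta^2\sqrt d.$$

The prior is obtained by taking $U$ to be a truncated cubic form with Gaussian random coefficients. The conclusion holds with probability at least $1-e^{-d}$ over these coefficients.

*Corollary 1.* Under the condition and for the prior of theorem 1, the following hold.

(a) Every recipe that retains curvature $\lambda\ge C/(\delta^4d)$, and in particular every concave recipe, has $\Delta\ge c\delta^2\sqrt d$.

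(b) Generate $N$ draws from concave recipes whose functions $G_1,\ldots,G_N$ are jointly independent of $y$. Select one draw by SIR, or by any other rule based on the data. If $\log N\le c\delta^4d$, the selected draw has $\Delta\ge c\delta^2\sqrt d$.

*Theorem 2.* For every $d$ and every prior in $\mathcal P_\delta$,

(a) there is a concave recipe with $\Delta\le C\delta^2\sqrt d$, and

(b) for each $\lambda>0$ there is a recipe that retains curvature $\lambda$ and has $\Delta\le Cd\sqrt\lambda$.

Thus, when $\delta^4d\ge C$, the error of the best concave recipe for the worst prior is of exact order $\delta^2\sqrt d$. For fixed $\delta$ and large $d$, the worst case relative error $\Delta/\sqrt d$ stays away from 0 if $\lambda d\to\infty$, and can be made to vanish if $\lambda d\to0$.

The last result shows that a small enlargement of the method removes the obstruction. Let $l(t)=-|y-t|^2/2$.

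*Theorem 3.* For every log-concave prior density on $R^d$ there is a random concave function $\psi$ on $R^d\times R^d$, independent of the data, with the following property. For every $y$, the first component of the maximizer of

$$\tfrac19\,l(t)+\tfrac89\,l(t')+\psi(t,t')\tag{4}$$

has exactly the posterior distribution.

### 2.3. *Properties of the Posterior*

We use three standard facts (Otto and Villani, 2000; Bakry *et al.*, 2014). Suppose that $\mu$ has density $e^{-V}$ with $\nabla^2V\ge\kappa I$. Then the Poincaré inequality $\operatorname{var}_\mu f\le\kappa^{-1}E_\mu|\nabla f|^2$ holds. A 1-Lipschitz function exceeds its mean by $x$ with probability at most $\exp(-\kappa x^2/2)$. For every $\nu$,

$$\frac\kappa2W_2^2(\nu,\mu)\le\mathrm{KL}(\nu,\mu)\le\frac1{2\kappa}E_\nu\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2.\tag{5}$$

For a prior in $\mathcal P_\delta$, integration by parts gives $d=E\langle\theta,\theta+\nabla U(\theta)\rangle\ge E|\theta|^2/2$. By concentration, $E|\theta|^6\le Cd^3$. We may also fix $R=C\sqrt d$, the same for all these priors, such that

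$$P(|\theta|>R/2)\le e^{-d},\qquad E\big(|\theta|^2\mathbf 1[|\theta|>R/2]\big)\le1.\tag{6}$$

Write the posterior density as $\exp\{\langle y,t\rangle-|t|^2-U(t)-\Lambda(y)\}$. Its mean is $m=\nabla\Lambda$ and its covariance matrix is $A=\nabla^2\Lambda\le\frac23I$. The higher derivatives of $\Lambda$ are posterior cumulants, and are bounded in $y$. Put $u=\theta-m(y)$.

The marginal density of $y$ is $p(y)\propto\exp\{\Lambda(y)-|y|^2/2\}$. Define

$$s=-\nabla\log p=y-m(y),\qquad H=\nabla s=I-A,$$

so that $\frac13I\le H\le I$. Both $m$ and $s$ are 1-Lipschitz, and $y$, $m(y)$, $s(y)$ and $u$ have sixth moments at most $Cd^3$. Moreover,

$$\|H(y)-H(y')\|_F\le2|y-y'|.\tag{7}$$

Indeed, for symmetric $M$ the derivative of $\operatorname{tr}(MA)$ in a unit direction $a$ is $\operatorname{cov}(a^{\rm T}u,u^{\rm T}Mu\mid y)$. By the Poincaré inequality its modulus is at most $2\|M\|_F$.

## 3. EXACT SIMULATION

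### 3.1. *Independent Components*

Let $d=1$ and let the prior be log-concave. Draw one uniform variable $V$, and let $T(y)$ be the $V$-quantile of the posterior. The posterior laws of $\theta$ have monotone likelihood ratio in $y$. So have those of $y-\theta$, by log-concavity. Hence $T(y)$ and $y-T(y)$ are both non-decreasing, and $T=\phi'$ with $0\le\phi''\le1$. Taking $G$ to be the convex conjugate $\phi^*$ gives a concave recipe with $\Delta=0$.

Adding independent such functions over the co-ordinates gives an exact concave recipe for every product of log-concave priors. Gilks based his concern on many independent univariate problems, so the obstruction in theorem 1 must have a different source.

### 3.2. *Gumbel Perturbations*

The following construction is well known; see Maddison *et al.* (2014). Let $(t_j,g_j)$ be a Poisson process with intensity $e^{-|t|^2/2}\pi(t)\,dt\,e^{-g}dg$, and set

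$$\phi(y)=\sup_j\{\langle y,t_j\rangle+g_j\}.\tag{8}$$

For fixed $y$, the points $(t_j,g_j+\langle y,t_j\rangle)$ have intensity $\pi(t\mid y)\,dt\,e^{-g}dg$ after a common shift of their heights. The location of the highest point is therefore a posterior draw, independent of its height. This recipe is exact for every prior, so the term $\chi$ cannot be dropped from theorem 1.

### 3.3. *Two Copies of the Parameter*

For every log-concave prior $e^{-V}$ there is a random 1-Lipschitz map $T$ such that $T(y)$ has the posterior law for every $y$. To see this, first suppose that $\nabla V$ is Lipschitz. Solve

$$d\theta_\tau=\{y-\theta_\tau-\nabla V(\theta_\tau)\}\,d\tau+\sqrt2\,dB_\tau,\qquad\theta_0=0,$$

with the same Brownian motion for all $y$. The distance $D$ between the solutions for $y$ and $y'$ satisfies $dD/d\tau\le|y-y'|-D$. Hence $y\mapsto\theta_\tau$ is 1-Lipschitz, and for each $y$ its law tends to the posterior as $\tau\to\infty$.

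A family of random 1-Lipschitz maps that is tight at one point is tight for locally uniform convergence, so any limit in distribution serves as $T$. The same compactness argument handles a general $V$, approximated by its Moreau envelopes.

Exactness and stability are thus compatible for maps that need not be gradients. We now realize such a map as one component of a maximizer.

*Proof of theorem 3.* Give $R^d\times R^d$ the inner product with weights $\frac19$ and $\frac89$ on the two factors. Write $z_\parallel$ and $z_\perp$ for the components of $z$ along and orthogonal to the diagonal. In this inner product, define $q(z)=|z_\parallel|^2-\frac12|z_\perp|^2$.

Put $f(y)=T(y)-y/3$, which is $\frac43$-Lipschitz, and let

$$z(y)=\tfrac13(y,y)+\big(f(y),-\tfrac18f(y)\big).$$

The two terms are orthogonal, with squared norms $|y|^2/9$ and $|f(y)|^2/8$. The gradient of $q$ at $z(y)$ is $g(y)=(y,y)-z(y)$. Since $q$ is quadratic,

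$$q\{z(y')\}-q\{z(y)\}-\langle g(y),z(y')-z(y)\rangle=\tfrac19|y'-y|^2-\tfrac1{16}|f(y')-f(y)|^2\ge0.$$

It follows that the convex function

$$-\psi(z)=\sup_y\,[q\{z(y)\}+\langle g(y),z-z(y)\rangle]$$

has subgradient $g(y)$ at $z(y)$. Expression (4) equals $-\frac12|(y,y)-z|^2+\psi(z)$, so its unique maximizer is $z(y)$. The first component of $z(y)$ is $T(y)$. ∎

## 4. ATTAINABLE ACCURACY

### 4.1. *A Second-order Concave Recipe*

Let $\xi$ and $\xi'$ be independent $N_d(0,I/2)$ vectors, and let $E'$ average over $\xi'$ only. Define

$$F(t)=\int_0^1E'\,U\big(t+\rho\xi+\sqrt{1-\rho^2}\,\xi'\big)\,d\rho,\qquad G(t)=|t-\xi|^2+F(t-\xi).$$

This recipe is concave, because $\nabla^2G\ge(2-\delta)I$. Using only $\rho=1$ in place of the average would give ordinary randomized maximum likelihood.

*Proof of theorem 2(a).* The vector $z=\tilde\theta-\xi$ solves $z=y/2-\frac12\nabla F(z)$. Since $\nabla F$ is $\delta$-Lipschitz, $|z-y/2|\le|\nabla F(y/2)|$. Also $\|\nabla F(y/2)\|_2\le C\delta\sqrt d$, so

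$$\|\tilde\theta-\{y/2+\xi-\tfrac12\nabla F(y/2)\}\|_2\le C\delta^2\sqrt d.\tag{9}$$

We couple the expression in braces to a posterior draw by the flow of Kim and Milman (2012). Condition on $y$, and put

$$X=\theta-y/2,\qquad f(x)=\tfrac12\nabla U(y/2+x),\qquad a=\|f(X)\|_2,\qquad X_\rho=\rho X+\sqrt{1-\rho^2}\,\xi'.$$

Given $X_\rho=z$, the law of $X$ is the $N_d\{\rho z,(1-\rho^2)I/2\}$ law reweighted by $\exp\{-U(y/2+x)\}$. Its score has mean 0. The laws of $X_\rho$ therefore solve the continuity equation with velocity

$$b_\rho(z)=E\Big(\frac{X-\rho z}{1-\rho^2}\,\Big|\,X_\rho=z\Big)=-E\{f(X)\mid X_\rho=z\}.$$

The Jacobian of $b_\rho$ is $-\rho E(\nabla f\mid z)+2\rho\operatorname{cov}(f\mid z)$, which is uniformly bounded. Hence the solution of $dY_\rho/d\rho=b_\rho(Y_\rho)$ with $Y_0=\xi$ has the law of $X_\rho$. In particular $y/2+Y_1$ is a posterior draw, and $\|Y_\rho-\xi\|_2\le a$.

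Let $\bar f_\rho(z)=E'f(\rho z+\sqrt{1-\rho^2}\,\xi')$. Both $f$ and $\bar f_\rho$ are $\delta/2$-Lipschitz. Applying inequality (5) to the normal law above and its reweighting gives

$$|b_\rho(z)+\bar f_\rho(z)|\le\tfrac12\delta\,E\{|f(X)|^2\mid X_\rho=z\}^{1/2}.$$

Thus $\|b_\rho(Y_\rho)+\bar f_\rho(\xi)\|_2\le\delta a$. Integrating over $\rho$,

$$\|Y_1-\xi+\tfrac12\nabla F(y/2)\|_2\le\delta a.$$

Finally, the mean of $a^2$ over $y$ is at most $\delta^2d$. Together with inequality (9), this proves the result. ∎

### 4.2. *A Regularized Gumbel Recipe*

*Proof of theorem 2(b).* Take $G(t)=\phi^*(t)+\lambda|t|^2/2$, with $\phi$ from equation (8). Let $t_1$ be the location of the highest point at $y$, which is an exact posterior draw. Adding a ridge term cannot increase the norm of a maximizer, so $|\tilde\theta|\le|t_1|$. Moreover, $\tilde\theta=t_1$ if $t_1$ also attains the supremum (8) at $y-\lambda t_1$.

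Given $t_1$ and its shifted height $g$, the other points form a Poisson process with intensity $\pi(t\mid y)\,dt\,e^{-g'}dg'$ on $g'<g$. A point $(t,g')$ overtakes $t_1$ at $y-\lambda t_1$ only if $g'>g-X$, where $X=\lambda\langle t_1,t_1-t\rangle$. Since $E(e^{-g})=1$,

$$P(\tilde\theta\ne t_1\mid y,t_1)\le\int(e^X-1)_+\,\pi(t\mid y)\,dt.$$

Put $a=\lambda|t_1|\{|t_1-m(y)|+1\}$. Then $|X|\le a(1+|Z|)$, where $Z$ is the component of $t-m(y)$ in the direction of $t_1$, and $Z$ has sub-Gaussian tails. The integral is therefore at most $Ca$ when $a\le1$, and the probability is at most $Ca$ in all cases. Hence

$$E|\tilde\theta-t_1|^2\le C\lambda E\{|\theta|^3(|u|+1)\}\le C\lambda d^2.\qquad∎$$

## 5. ORIGINS OF THE OBSTRUCTION

If a smooth recipe were exact, the centred draw $v(y)=T(y)-m(y)$ would be a random gradient field with $E(vv^{\rm T}\mid y)=A(y)$. Its potential would embed the metric $A$ isometrically in a Hilbert space of random variables, and Gauss's equation would constrain its second derivatives. Posterior skewness forces certain components of $\nabla v$ to be large. We show that, for a generic skewness tensor, the constraint can then be met only if $\nabla v$ is far larger still.

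### 5.1. *A Compatibility Identity*

Let $Q=\nabla^2p/p=ss^{\rm T}-H$. For a symmetric matrix $M$, define

$$B_M(y)=MQM-\operatorname{tr}(MQ)\,M.$$

*Lemma 1.* For any prior in $\mathcal P_\delta$, $E(u^{\rm T}B_Mu)=0$. If $v(y)$ is the gradient of a smooth function whose derivatives grow at most polynomially, and $J=\nabla v$, then

$$E(v^{\rm T}B_Mv)=E\{(\operatorname{tr}MJ)^2-\operatorname{tr}(MJMJ)\}.$$

*Proof.* For a symmetric matrix field $g(y)$, two integrations by parts give

$$E\operatorname{tr}(B_Mg)=E\sum_{i,j,k,l}M_{ij}M_{kl}(\partial_i\partial_kg_{jl}-\partial_i\partial_jg_{kl}).$$

For $g=A=\nabla^2\Lambda$ every term in the sum vanishes, which proves the first statement. For $g=vv^{\rm T}$ with $v=\nabla f$, and with subscripts on $f$ denoting derivatives, the expression in parentheses is

$$f_{ij}f_{kl}-f_{ik}f_{jl}+f_jf_{ikl}-f_kf_{ijl}.$$

The last two terms cancel on summation against $M_{ij}M_{kl}$. The first two give the stated formula. ∎

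### 5.2. *A Random Cubic Form*

Let $\Gamma$ be a $d\times d\times d$ array of independent standard normal variables. Let $\Pi$ be the orthogonal projection onto symmetric arrays, and put $K=d^{-1/2}\Pi\Gamma$. Write $K(a,b,b')$ for the associated trilinear form and $K_1,\ldots,K_d$ for its symmetric matrix slices. Let $K[M]$ be the vector with entries $\operatorname{tr}(K_eM)$.

*Lemma 2.* For $d\ge C$, with probability at least $1-e^{-d}$,

(a) $\|K\|_F^2\ge d^2/12$,

(b) $\sum_e(a^{\rm T}K_eb)^2\le C|a|^2|b|^2$ for all vectors $a$ and $b$, and

(c) $\sum_e\operatorname{tr}(K_eMK_eM)\le\frac12(\operatorname{tr}M)^2+C\|M\|_1\|M\|_F$ for all symmetric $M$.

*Proof.* The variable $d\|K\|_F^2$ is chi-squared with at least $d^3/6$ degrees of freedom, so (a) fails with probability at most $\exp(-cd^3)$.

For symmetric $M$ and $N$, let

$$q(M,N)=\sum_e\operatorname{tr}(K_eMK_eN)=\Gamma^{\rm T}S\Gamma,\qquad S=d^{-1}\Pi(M\otimes N\otimes I)\Pi.$$

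Summing over the six permutations in $\Pi$ gives

$$Eq(M,N)=\frac{d+2}{6d}\{\operatorname{tr}M\operatorname{tr}N+\operatorname{tr}(MN)\}.\tag{10}$$

The centred form $q_0=q-Eq$ is symmetric and bilinear. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), $|q_0(M,N)|\le C(\|S\|_F\sqrt x+\|S\|x)$ with probability at least $1-2e^{-x}$.

Suppose that $M$ and $N$ have rank at most $k$, with $\|M\|_F\le1$ and $\|N\|\le1$. Then $\|S\|_F\le\sqrt{k/d}$ and $\|S\|\le1/d$. Each of these two sets of matrices has a $\frac18$-net, in its own norm, of size $\exp(Ckd)$. To obtain it, cover the $d\times k$ matrix of eigenvectors in operator norm and cover the eigenvalues separately.

Take $x$ to be a sufficiently large constant multiple of $kd$. A union bound gives $|q_0|\le Ck$ on the nets, simultaneously for all $k\le d$, with probability at least $1-e^{-2d}$.

The difference between a matrix and its net point is a sum of two symmetric matrices, each of rank at most $k$ and norm at most $\frac18$. The supremum of $|q_0|$ over the two sets is thus at most its maximum on the nets plus half of itself. Therefore

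$$|q_0(M,N)|\le Ck\|M\|_F\|N\|\quad\text{whenever both ranks are at most }k.\tag{11}$$

Taking $M=aa^{\rm T}$ and $N=bb^{\rm T}$ proves (b).

For (c), order the eigenvalues $\mu_i$ of $M$ by decreasing modulus. Let $M_j$ be the part of its spectral decomposition with $2^j\le i<2^{j+1}$. Put $P_j=M_0+\cdots+M_j$ and $P_{-1}=0$. By inequality (11),

$$q_0(M,M)=\sum_jq_0(P_j+P_{j-1},M_j)\le C\|M\|_F\sum_j2^j|\mu_{2^j}|\le C\|M\|_F\|M\|_1.$$

Adding equation (10) and using $\|M\|_F\le\|M\|_1$ gives (c). ∎

Fix such a $K$. Property (b) implies that

$$|K(a,b,b')|\le C|a||b||b'|,\qquad|K[M]|\le C\sqrt d\,\|M\|_F,\qquad\|K\|_F\le Cd.\tag{12}$$

### 5.3. *The Prior*

Let $\zeta$ be a fixed smooth function equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. With $R$ as in expression (6), put

$$U(t)=-\frac{\gamma}{6\sqrt d}\,K(t,t,t)\,\zeta(|t|^2/R^2),\qquad\gamma=c_0\delta.$$

*Lemma 3.* If the absolute constant $c_0$ is sufficiently small and $d\ge C$, this prior belongs to $\mathcal P_\delta$ and

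$$EK(s,u,u)\ge c\,\delta d^{3/2}.$$

*Proof.* Until the last step, the constants do not depend on $c_0$. On $|t|\le2R$, the $j$th derivatives of the cubic form and of the cut-off have multilinear norms at most $CR^{3-j}$ and $CR^{-j}$ respectively. Hence $\|\nabla^2U\|\le C\gamma$, and the prior is in $\mathcal P_\delta$ for small $c_0$.

The third derivative has multilinear norm at most $C\gamma/\sqrt d$, and so Frobenius norm at most $C\gamma\sqrt d$. It equals $-\gamma K/\sqrt d$ on $|t|<R$. By expression (6) and lemma 2(a),

$$-E\langle K,\nabla^3U(\theta)\rangle\ge c\gamma d^{3/2}.\tag{13}$$

Since $\partial_iA_{jk}=E(u_iu_ju_k\mid y)$, integration by parts in $y$ shows that $EK(s,u,u)=EK(u,u,u)$.

Let $S=2\theta-y+\nabla U(\theta)$ be minus the posterior score. It has conditional mean 0, so

$$S=2u+D,\qquad D=\nabla U(\theta)-E\{\nabla U(\theta)\mid y\},\qquad E|D|^3\le C\gamma^3d^{3/2}.$$

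Integrating by parts in $\theta$ given $y$, once and twice respectively, we obtain

$$EK(S,u,u)=2E\langle K[I],u\rangle=0,$$

$$EK(S,S,D)=E\langle K,\nabla^3U\rangle+E\langle K[2I+\nabla^2U],D\rangle.$$

The last term is $O(\gamma^2d^{3/2})$, by expression (12) and because $ED=0$. Consequently

$$2EK(u,u,u)=-EK(D,u,u)=-\tfrac14EK(D,S-D,S-D)=-\tfrac14E\langle K,\nabla^3U\rangle+O(\gamma^2d^{3/2}).$$

For small $c_0$, the term in inequality (13) dominates. ∎

### 5.4. *Proof of Theorem 1*

Use the prior of lemma 3, and put $\epsilon=\Delta+\chi+1$. It suffices to prove that $\epsilon\ge c\delta^2\sqrt d$, since the added 1 can be absorbed when $\delta^4d\ge C$. Suppose instead that

$$\epsilon\le c_1\delta^2\sqrt d,\tag{14}$$

where $c_1\le1$ is a small constant on which the other constants do not depend.

*Step 1: smoothing the recipe.* Couple $(G,y)$ with a pair $(y',\theta')$ having the law of $(y,\theta)$, so that

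$$E\{|y-y'|^2+|T(y)-\theta'|^2\}=\Delta^2.$$

Take $h$ independent of all of these. Then $\|T(y+h)-\theta'\|_2\le\epsilon$.

Let $\phi_R$ be the supremum of expression (2) over $|t|\le R$, with $\phi_R=0$ if $G$ is infinite throughout this ball. It is convex. Its gradient $T_R$ satisfies $|T_R|\le R$, and $T_R=T$ almost everywhere on the set where $|T|\le R$. Considering the cases separately gives, almost everywhere,

$$|T_R-\theta'|\le3|T-\theta'|+3|\theta'|\,\mathbf 1[|\theta'|>R/2].$$

Thus $\|T_R(y+h)-\theta'\|_2\le C\epsilon$, by expression (6).

Define $\bar T(y)=E_hT_R(y+h)$, averaging over $h$ only. This is the gradient of a smooth convex function, with $|\bar T|\le R$ and derivatives bounded uniformly in $G$. Its Jacobian is $\nabla\bar T(y)=d\,E_h\{T_R(y+h)h^{\rm T}\}$. By the inequalities of Jensen and Bessel,

$$\|\bar T(y)-\theta'\|_2\le C\epsilon,\qquad E\|\nabla\bar T(y)\|_F^2\le d\,E|T_R(y+h)-\theta'|^2\le Cd\epsilon^2.$$

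Put $v=\bar T(y)-m(y)$, $J=\nabla\bar T-A$ and $u'=\theta'-m(y')$. Then $E|v|^6\le Cd^3$ and

$$\|v-u'\|_2\le C\epsilon,\qquad E\|J\|_F^2\le Cd\epsilon^2,\qquad\|J\|_1\le\operatorname{tr}J+2d.\tag{15}$$

The last inequality holds because $\nabla\bar T$ is positive semidefinite and $0\le A\le I$.

*Step 2: comparing two statistics.* Set $K_0=I$ and $B=\sum_{e=0}^dB_{K_e}$. Define

$$L(a,b)=\sum_{e=0}^d\{K_eab^{\rm T}K_e-(a^{\rm T}K_eb)K_e\}.$$

By lemma 2(b) and the Cauchy–Schwarz inequality, $\|L(a,b)\|\le C|a||b|$, and hence $\|L(a,b)\|_F\le C\sqrt d\,|a||b|$. Also

$$v^{\rm T}B(y)v=s^{\rm T}L(v,v)s-\operatorname{tr}\{HL(v,v)\}.$$

Change one argument at a time, using inequality (7) and $\|H\|_F\le\sqrt d$. This gives

$$|v^{\rm T}B(y)v-u'^{\rm T}B(y')u'|\le CZ^3(|y-y'|+|v-u'|),$$

where $Z=\sqrt d+|s(y)|+|s(y')|+|v|+|u'|$ satisfies $EZ^6\le Cd^3$. By the first statement of lemma 1,

$$|E(v^{\rm T}Bv)|\le Cd^{3/2}\epsilon.\tag{16}$$

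The same comparison for $K(s,v,v)$ has $Z^2$ in place of $Z^3$. By lemma 3 and assumption (14), for small $c_1$,

$$EK(s,v,v)\ge c\delta d^{3/2}-Cd\epsilon\ge c\delta d^{3/2}.\tag{17}$$

*Step 3: skewness makes $K[J]$ large.* Since $G$ is independent of $y$, we may integrate by parts in $y$ with $G$ fixed. By the symmetry of $K$,

$$EK(s,v,v)=E\sum_{i,j,k}K_{ijk}\,\partial_i(v_jv_k)=2E\langle K[J],v\rangle.$$

As $E|v|^2\le Cd$, inequality (17) and the Cauchy–Schwarz inequality give

$$E|K[J]|^2\ge c\,\delta^2d^2.\tag{18}$$

*Step 4: compatibility makes $K[J]$ small.* Apply the second statement of lemma 1 with $G$ fixed, sum over $M=K_0,\ldots,K_d$, and average over $G$. We obtain

$$E|K[J]|^2=E\Big\{\sum_{e=1}^d\operatorname{tr}(K_eJK_eJ)+\|J\|_F^2-(\operatorname{tr}J)^2\Big\}+E(v^{\rm T}Bv).$$

By lemma 2(c) and expression (15), the quantity in braces is at most

$$C(\operatorname{tr}J+2d)\|J\|_F-\tfrac12(\operatorname{tr}J)^2\le C(\|J\|_F^2+d\|J\|_F).$$

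Expressions (14)–(16) now yield

$$E|K[J]|^2\le C(d\epsilon^2+d^{3/2}\epsilon)\le Cc_1\delta^2d^2.$$

For small $c_1$ this contradicts inequality (18). ∎

## 6. CONCAVE PENALTIES AND IMPORTANCE RESAMPLING

*Proof of corollary 1(a).* We may suppose that $\Delta\le\sqrt d$. Both $d\,E(h\mid y+h)$ and $E\{s(y)\mid y+h\}$ equal minus the score of $y+h$. Also $E|s|^2=E\operatorname{tr}H\le d$. Inequality (3) therefore gives

$$\lambda\chi^2\le E\langle T(y+h),h\rangle=d^{-1}E\langle T(y+h),s(y)\rangle\le\frac{\chi+\Delta+\sqrt{2d}}{\sqrt d}.$$

Since $\lambda d\ge1$, it follows that $\chi\le3/\sqrt\lambda$. This is at most half the lower bound in theorem 1 when $\lambda\ge C/(\delta^4d)$. ∎

*Proof of corollary 1(b).* Let $j$ be the selected index. It takes $N$ values, and $(G_1,\ldots,G_N)$ is independent of $y$. The mutual information between $G_j$ and $y$ is therefore at most $\log N$.

Apply inequality (5), with $\kappa=\frac13$, to the conditional law of $y$ given $G_j$. It provides a variable $y^\circ$ with density $p$, independent of $G_j$, such that $E|y-y^\circ|^2\le6\log N$.

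The law of $G_j$ defines a concave recipe, whose data and draw may be represented as $(y^\circ,T_j(y^\circ))$. Since $T_j$ is 1-Lipschitz, the error of this recipe is at most $\Delta+\sqrt{12\log N}$. The result follows from part (a). ∎

The bound for concave penalties extends to normal linear regression with known variance, provided that the weights change the information matrix only slightly. Choose co-ordinates in which the least squares estimate $y$ is $N_d(\theta,I)$, and use the same prior. Suppose that the weighted information matrix $M$ always satisfies $\|M-I\|\le\eta\le\frac12$. The draw is then $T(My)$, where $T$ comes from a recipe retaining curvature $\frac12$. It lies within $2\eta|y|$ of $T(y)$, so its error is at least $(c\delta^2-C\eta)\sqrt d$ when $\delta^4d\ge C$.

## 7. DISCUSSION

For a high dimensional normal mean, no recipe with a concave penalty approximates the posterior with vanishing relative error for all log-concave priors, and for fixed $\delta$ the SIR adjustment needs exponentially many draws. In this setting the question left by Newton and Raftery has a negative answer, and theorem 2 shows how much can be recovered. The prior of theorem 1 has third derivative of order $\delta/\sqrt d$. If we write this as $n_0^{-1/2}$, so that $n_0$ plays the part of an effective sample size, the optimal error is $d^{3/2}/n_0$ and the critical dimension is $n_0^{2/3}$.

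The closest earlier results concern particular randomizations. Lyddon *et al.* (2019) gave the first-order theory under misspecification. Pompe (2021) derived Edgeworth expansions in fixed dimension and found that the penalized WLB is not in general second order correct. Nie and Ročková (2023) obtained contraction rates in sparse regression. Bardsley *et al.* (2014) corrected a randomized optimizer by Metropolis or importance sampling.

Two other results bear on the question. Yellott (1977) characterized the Gumbel law among independent and identically distributed perturbations of finitely many alternatives. Gribonval (2011) showed that a normal posterior mean is always a penalized least squares estimate, so first moments present no obstacle; the statistics in Section 5.4 are quadratic in the draw. We know of no earlier lower bound that covers all distributions of weights and penalties.

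Several of our tools are borrowed. The differential identity behind lemma 1 is the classical weak form of the Hessian determinant; see Lewicka and Pakzad (2017) for its role in isometric embedding. Lemma 2 is related to the randomizing maps of Hayden *et al.* (2004), and its net argument follows Candès and Plan (2011). Doubling the variables to represent a map that is not a gradient is in the spirit of Fitzpatrick (1988). An exact representation of a Gibbs law through a continuum of coupled, randomly perturbed copies is known as dimensional reduction (Parisi and Sourlas, 1979; Albeverio *et al.*, 2020).

The results have limits. Theorem 1 concerns generic cubic perturbations of a normal prior, and structured priors may behave better, as product priors do. Some restriction on how the randomization depends on $y$ is unavoidable, since otherwise the penalty could simply enforce a posterior draw obtained elsewhere. For concave recipes, the proof of corollary 1(b) allows any dependence with mutual information at most $c\delta^4d$. Weights that distort the information matrix substantially are not covered, and we do not know whether they can overcome the obstruction.

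Finally, theorem 1 is not a bound on running time, and theorem 3 is an existence result whose penalty is built from a diffusion. Finding a cheaply computable penalty for two coupled copies is the natural next problem.
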